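# Sharp comparison of two preconditioned iterative methods for linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, two preconditioned AOR methods for $Ax=b$ are compared with each other. Here $A=I-B$ is an *L*-matrix with unit diagonal, $0\le r\le1$ and $0<\omega\le1$. The preconditioners are $I+\alpha\circ B$ and $I+\beta\circ B$ with entrywise weights $0\le\alpha\le\beta\le1$, and the preconditioned matrices have positive diagonals. The usual Stein–Rosenberg type theorem is the case $\alpha=0$. Among the weights $\alpha$ with entries below one, we determine exactly those for which that theorem holds for all $A$ and all $\beta\ge\alpha$. For nonsingular *M*-matrices the criterion is the copositivity of explicit matrices. We also determine all boxes $[0,\beta]$ of weights on which the spectral radius is monotone for every nonsingular *M*-matrix.

**Keywords:** SOR method, AOR method, preconditioner, comparison theorem, copositive matrix.

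## 1. Introduction

Discretized differential equations and many other models lead to a linear system

$$Ax=b,\tag{1.1}$$

where $A=I-B$ and $B=(b_{ij})\ge0$ has zero diagonal. In this paper an *L*-matrix is a matrix of this form, of order $n\ge3$. It is a nonsingular *M*-matrix exactly when $\rho(B)<1$.

The SOR method and the AOR method of Hadjidimos [3] can be accelerated by applying them to $PAx=Pb$. Milaszewicz [8] used $P=I+R$, where $R$ retains the first column of $B$. Gunawardena et al. [2] used $I+S$, where $S$ retains the superdiagonal, and weighted versions were studied in [6, 7]. Iqbal, Arif and Ayaz [5, Theorem 3.1] compared the AOR method preconditioned by $I+R+S$ with the unpreconditioned method. Wang and Song [16] and Song [13] obtained such comparisons for general nonnegative preconditioners.

These theorems do not say which of two preconditioners is better. For the Gauss–Seidel method, particular pairs are compared in [9, 10], and Wang [17] proves monotonicity in superdiagonal weights between $0$ and $1/2$. Monotonicity for a particular SOR family is studied in [11]. Salkuyeh et al. [12] compare a general weighted preconditioner with $I+B$, under a sufficient condition involving the entries of $A$.

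In this paper, we determine when the unpreconditioned method in the comparison theorem can be replaced by a preconditioned one. Section 2 gives an explicit sufficient condition. The main results are the necessary and sufficient conditions of Theorems 3.1 and 3.2. They require the smaller weight to have entries below one and the pattern of permitted entries to be regular. The full pattern and the pattern of $R+S$ are both regular.

Throughout, $0\le r\le1$, $0<\omega\le1$ and $\delta=1-r$. A *weight* is a matrix $\alpha$ with entries in $[0,1]$ and zero diagonal. It is *proper* if all its entries are less than $1$. A *pattern* $F$ is a set of off-diagonal positions, and a weight *on* $F$ vanishes outside $F$. With $\circ$ denoting the entrywise product, put

$$P_\alpha=I+\alpha\circ B,\qquad B_\alpha=B-\alpha\circ B+(\alpha\circ B)B\ge0 .$$

Write $P_\alpha A=I-B_\alpha=D_\alpha-L_\alpha-U_\alpha$, with $D_\alpha$ diagonal and $L_\alpha,U_\alpha$ strictly lower and upper triangular. We call $\alpha$ *admissible* if $D_\alpha$ has positive diagonal. Any weight below an admissible one is admissible. The AOR iteration matrix is

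$$T_\alpha=(D_\alpha-rL_\alpha)^{-1}\big[(1-\omega)D_\alpha+(\omega-r)L_\alpha+\omega U_\alpha\big].$$

It equals $(1-\omega)I+\omega(D_\alpha-rL_\alpha)^{-1}(\delta L_\alpha+U_\alpha)$, whose second term is nonnegative. Hence

$$\rho(T_\alpha)=1-\omega+\omega\lambda_\alpha,\qquad \lambda_\alpha:=\rho\big((D_\alpha-rL_\alpha)^{-1}(\delta L_\alpha+U_\alpha)\big).\tag{1.2}$$

For $\alpha\le\beta$, we ask whether one of the following holds:

$$\text{(i) }\rho(T_\beta)\le\rho(T_\alpha)<1,\quad\text{(ii) }\rho(T_\beta)=\rho(T_\alpha)=1,\quad\text{(iii) }\rho(T_\beta)\ge\rho(T_\alpha)>1.\tag{1.3}$$

The answer depends on the cyclic order of the indices. The *$k$-list* is $k+1,\dots,n,1,\dots,k-1$. A triple $(i,k,j)$ of distinct indices is *forward* if $j$ precedes $i$ in the $k$-list, and *backward* otherwise. Thus forward means $i<k<j$, $k<j<i$ or $j<i<k$. For $i,j\ne k$ define

$$c(i,k,j)=\begin{cases}0,& i=j,\\ \delta,&(i,k,j)\text{ forward},\\ 1,&(i,k,j)\text{ backward}.\end{cases}$$

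Given $\lambda>0$, put $\theta=1/\lambda-1>-1$ and $\mu=1/(1+\delta\theta)$. Let $w_{ij}$ be $1/\lambda$, $1$ or $1/\mu$ according as $i<j$, $i=j$ or $i>j$, and put $K_\alpha=(w_{ij})\circ B_\alpha$. The ratio $\sigma(i,k,j)=w_{ij}/(w_{ik}w_{kj})$ equals $\lambda\mu$, $\lambda$ and $\mu$ in the three cases above. Therefore

$$\sigma(i,k,j)=\lambda\mu\big(1+\theta c(i,k,j)\big),\qquad 1=\lambda\mu\big(1+\theta(1+\delta/\lambda)\big).\tag{1.4}$$

To treat (i) and (iii) together, we write $x\preceq y$ for $x\le y$ when $\lambda<1$, and for $x\ge y$ when $\lambda>1$. The strict relation is $\prec$. The map $c\mapsto\lambda\mu(1+\theta c)$ turns $\le$ into $\preceq$, so $\lambda\mu\preceq\sigma\preceq1$.

The proofs use Brouwer's fixed point theorem and the following facts.

**Theorem 1.1** [1, 15]. Let $X\ge0$.

(i) There is an eigenvector $x\ge0$ for $\rho(X)$, and it is positive if $X$ is irreducible.

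(ii) If $Xx\ge\gamma x$ with $0\ne x\ge0$, then $\rho(X)\ge\gamma$. If $Xx\le\gamma x$ with $x$ positive, then $\rho(X)\le\gamma$. Both conclusions are strict if $X$ is irreducible and $Xx\ne\gamma x$.

(iii) $\rho(X)$ is a continuous nondecreasing function of the entries of $X$.

The first lemma is a form of the classical Stein–Rosenberg theorem [15].

**Lemma 1.1.** Let $\alpha$ be admissible. Then $\rho(K_\alpha)-1$ has the sign of $\lambda_\alpha-\lambda$, and $\lambda_\alpha-1$ has the sign of $\rho(B)-1$. If $\rho(B)<1$, every weight is admissible.

**Proof.** Suppose $I-Y=Z(I-X)$ with $X,Y\ge0$ and $Z\ge I$. If $\rho(X)<1$, the positive vector $x=(I-X)^{-1}\mathbf 1$ satisfies $x-Yx=Z\mathbf 1\ge\mathbf 1$, so $\rho(Y)<1$. If $\rho(X)\ge1$, a Perron vector of $X$ satisfies $Yx-x=(\rho(X)-1)Zx$, so $\rho(Y)\ge\rho(X)$.

Apply this first to $X=K_\alpha=X_0+X_1$, $Z=(I-X_0)^{-1}$ and $Y=ZX_1$, where

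$$X_0=I-D_\alpha+rL_\alpha,\qquad X_1=(\delta L_\alpha+U_\alpha)/\lambda .$$

Here $\rho(Y)=\lambda_\alpha/\lambda$. Apply it next to $(X,Y,Z)=(B,B_\alpha,P_\alpha)$, which needs no admissibility. If $\rho(X)=1$, multiplying $X_0,X_1$, respectively $B$, by $t$ and letting $t\uparrow1$ gives $\rho(Y)\le1$. So in both cases $\rho(X)-1$ and $\rho(Y)-1$ have the same sign. Finally, $K_\alpha=B_\alpha$ for $\lambda=1$, and the diagonal entries of $B_\alpha$ are at most $\rho(B_\alpha)$. ∎

**Lemma 1.2.** Let $\alpha$ be proper and let $\Pi=(p_{kj})$ be a stochastic matrix with zero diagonal. Put $s_{ik}=\sum_{j\ne k}p_{kj}\sigma(i,k,j)$. The system

$$h_k=\Psi_k(h):=\sum_{j\ne k}p_{kj}\Big(1-\alpha_{kj}+\alpha_{kj}\frac{s_{kj}}{h_j}\Big),\qquad k=1,\dots,n,\tag{1.5}$$

has exactly one positive solution, and it depends continuously on $\Pi$.

**Proof.** Let $\eta=\min(1-\alpha_{kj})>0$. The box $[\eta,\,1+\eta^{-1}\max\sigma]^n$ contains every positive solution and is mapped into itself by $\Psi$. So a solution exists. For uniqueness we use Thompson's argument [14]. If $h\ne h'$ are solutions, let $t>1$ be least with $h\le th'$ and $h'\le th$. Since $\eta>0$, (1.5) makes both inequalities strict in every component, a contradiction. Continuity follows from uniqueness and compactness. ∎

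To connect the two lemmas, let $B$ be irreducible, let $x$ be positive, and put

$$y_k=\sum_jb_{kj}w_{kj}x_j,\qquad p_{kj}=b_{kj}w_{kj}x_j/y_k,\qquad h_k=x_k/y_k.\tag{1.6}$$

Then $\sum_jb_{kj}w_{ij}x_j=w_{ik}x_ks_{ik}/h_k$ for $i\ne k$. For every weight $\beta$ this gives

$$(K_\beta x)_i=y_i\sum_{k\ne i}p_{ik}\big(1-\beta_{ik}+\beta_{ik}s_{ik}/h_k\big).$$

Thus $K_\alpha x=x$ if and only if $h$ solves (1.5), and in that case

$$(K_\beta x-x)_i=y_i\sum_{k\ne i}p_{ik}(\beta_{ik}-\alpha_{ik})\Big(\frac{s_{ik}}{h_k}-1\Big).\tag{1.7}$$

Testing one matrix on the Perron vector of another is the standard device in [2, 5, 13], and also in policy improvement [4]. The task here is to control the sign of $s_{ik}-h_k$ when $\alpha\ne0$.

## 2. Preconditioned SOR Method

The preconditioned SOR matrix is $T_\alpha$ with $r=\omega$. By (1.2), the arguments of this section apply equally to every $r\in[0,1]$, so we keep $r$ free. Consider the condition

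$$\alpha_{kj}\le\tau_\lambda(i,k,j):=1-\frac{c(i,k,j)}{1+\delta/\lambda}\qquad\text{for all }(i,k)\in F,\ j\ne k.\tag{2.1}$$

**Lemma 2.1.** Let $\lambda\ne1$, and let $\alpha$ be a proper weight on $F$ satisfying (2.1). For every $\Pi$, the solution of (1.5) satisfies $s_{ik}\preceq h_k\preceq1$ for all $(i,k)\in F$.

**Proof.** Let $\underline h_k$ be the largest, in the order $\preceq$, of $\lambda\mu$ and the numbers $s_{ik}$ with $(i,k)\in F$. Let $\mathcal B$ be the box $\{h:\underline h_k\preceq h_k\preceq1\text{ for all }k\}$. For $h\in\mathcal B$ and $(k,j)\in F$,

$$\lambda\mu\preceq s_{kj}/h_j\preceq1.\tag{2.2}$$

Hence $\lambda\mu\preceq\Psi_k(h)\preceq1$ for all $k$. For $(i,k)\in F$, (1.4) and (2.1) also give

$$\Psi_k(h)\succeq\sum_jp_{kj}(1-\alpha_{kj}+\alpha_{kj}\lambda\mu)=\sum_jp_{kj}\lambda\mu\big(1+\theta(1+\delta/\lambda)(1-\alpha_{kj})\big)\succeq s_{ik}.\tag{2.3}$$

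So $\Psi$ maps $\mathcal B$ into itself, and its unique positive fixed point lies in $\mathcal B$. ∎

**Theorem 2.1.** Let $A$ be an *L*-matrix and let $\alpha\le\beta$ be admissible weights on any pattern $F$. If $\lambda=\lambda_\alpha>0$ and (2.1) holds, then (1.3) holds.

Suppose in addition that $A$ is irreducible, $\alpha$ is proper and $P_\beta\ne P_\alpha$. If, for every row $i$ in which these matrices differ, there are $k,j$ with

$$(\beta_{ik}-\alpha_{ik})b_{ik}b_{kj}>0,\qquad\alpha_{kj}<\tau_\lambda(i,k,j),$$

then the inequalities in (i) and (iii) are strict.

**Proof.** Lemma 1.1 gives (ii) if $\lambda=1$. Let $\lambda\ne1$. By Lemma 1.1 and (1.2), it suffices to show that $\rho(K_\alpha)=1$ implies $\rho(K_\beta)\preceq1$. This implication does not use admissibility.

If $B$ is irreducible and $\alpha$ is proper, then $K_\alpha$ is irreducible, so $K_\alpha x=x$ for a positive $x$. Lemma 2.1 and (1.7) give $K_\beta x\preceq x$. Hence $\rho(K_\beta)\preceq1$.

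In general, replace $\alpha$ by $(1-\varepsilon)\alpha$ and $B$ by $t_\varepsilon(B+\varepsilon(\mathbf 1\mathbf 1^T-I))$, with $t_\varepsilon$ chosen to keep $\rho(K_\alpha)=1$. Multiplying $B$ by $t$ multiplies each entry of $K_\alpha$ by a factor between $t$ and $t^2$. Thus $t_\varepsilon$ exists and tends to $1$, and the implication follows as $\varepsilon\downarrow0$.

Under the additional assumptions, (2.3) is strict for the given pairs $(i,k)$. So $(K_\beta x)_i\prec x_i$ in every changed row. The other rows of $K_\beta$ are rows of the irreducible matrix $K_\alpha$, so every index has a path to a changed row in the graph of $K_\beta$. Consequently

$$K_\beta^nx-x=\sum_{m=0}^{n-1}K_\beta^m(K_\beta x-x)\prec0$$

in every component, and $\rho(K_\beta)\prec1$. ∎

For $\alpha=0$ and $r<1$, all inequalities (2.1) are strict. Taking $P_\beta=I+R+S$ recovers [5, Theorem 3.1], with the admissibility that its proof tacitly uses. The case $\alpha=0$ for general $\beta$ is treated in [13, 16].

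**Corollary 2.1.** Let $\alpha\le\beta$ be weights on $F$. Suppose that, for all $(i,k),(k,j)\in F$ with $i\ne j$,

$$\alpha_{kj}\le\frac1{2-r}\ \text{ if }(i,k,j)\text{ is forward},\qquad\alpha_{kj}\le\frac{1-r}{2-r}\ \text{ if it is backward}.\tag{2.4}$$

Then (i) holds for every nonsingular *M*-matrix. If the two bounds are replaced by $r$ and $0$, then (1.3) holds for every *L*-matrix for which $\beta$ is admissible.

**Proof.** The number $\tau_\lambda$ is nonincreasing in $\lambda$, and the two sets of bounds are its values at $\lambda=1$ and its limits as $\lambda\to\infty$. So Theorem 2.1 applies when $\lambda_\alpha>0$.

If $B$ is irreducible and $\alpha$ is proper, then $K_\alpha$ has a cycle through an entry above the diagonal. Thus $\rho(K_\alpha)\to\infty$ as $\lambda\downarrow0$, and $\lambda_\alpha>0$. The case $\lambda_\alpha=0$, in which $A$ is a nonsingular *M*-matrix, therefore follows by continuity. ∎

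In the pattern of $R+S$, the triples in (2.4) have the forms $(i,1,2)$, $(k-1,k,k+1)$ and $(k-1,k,1)$. All are forward. Hence, for SOR on nonsingular *M*-matrices, $I+R+S$ is at least as fast as every weighted version of it with weights at most $1/(2-\omega)$. For $r=1$ it is at least as fast as every weighted version, including $I+R$ and $I+S$.

## 3. Preconditioned AOR Method

Condition (2.1) ignores the interaction between $\alpha_{kj}$ and $\alpha_{jk}$. We now obtain the exact condition.

Call $(k,j)\in F$ *exposed* if $(i,k,j)$ is backward for some $(i,k)\in F$. The pattern $F$ is *regular* if, whenever $(k,j),(j,k)\in F$ and $j-k\not\equiv\pm1\pmod n$, both or neither of these positions are exposed. The full pattern is regular: take $i\equiv k+1$. Triangular patterns and the pattern of $R+S$ are regular because they contain no such pair.

Fix $(i,k)$ and a probability vector $p=(p_j)_{j\ne k}$. For $j\ne k$ put

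$$C_j=\sum_{l\ne k}p_l\,c(j,k,l),\qquad m_j=(1-\alpha_{jk})C_i+\alpha_{jk}C_j,\qquad E_j=g(C_i,m_j),$$

where $g(C,m)=(C-m)/(1+\theta m)$. On $[0,1]^2$, $g$ increases in $C$ and decreases in $m$. Define

$$\Phi_{ik}(p,\theta)=(1+\delta+\delta\theta)\sum_jp_j(1-\alpha_{kj})+\sum_jp_j\alpha_{kj}E_j-C_i .$$

Our condition is

$$\Phi_{ik}(p,\theta)\ge0\qquad\text{for all }(i,k)\in F\text{ and all probability vectors }p.\tag{3.1}$$

If $p$ is row $k$ of $\Pi$, then $s_{jk}=\lambda\mu(1+\theta C_j)$, and so

$$\gamma_j:=\frac{\lambda\mu}{1-\alpha_{jk}+\alpha_{jk}s_{jk}/s_{ik}}=\lambda\mu(1+\theta E_j).\tag{3.2}$$

Put

$$f(t)=\sum_jp_j\Big(1-\alpha_{kj}+\frac{\alpha_{kj}\lambda\mu}{1-\alpha_{jk}+\alpha_{jk}s_{jk}/t}\Big).$$

From (1.4) and (3.2), we get

$$f(s_{ik})-s_{ik}=\lambda\mu\,\theta\,\Phi_{ik}(p,\theta).\tag{3.3}$$

**Lemma 3.1.** Let $\lambda\ne1$, let $F$ be regular, and let $\alpha$ be a proper weight on $F$ satisfying (3.1). Then the conclusion of Lemma 2.1 holds.

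**Proof.** Use the box $\mathcal B$ of Lemma 2.1, on which (2.2) still holds. The map with components $\max_{\preceq}\{\Psi_k(h),\underline h_k\}$ has a fixed point $h\in\mathcal B$. It suffices to show that $h=\Psi(h)$. Otherwise there is $(i,k)\in F$ with

$$\Psi_k(h)\prec h_k=\underline h_k=s_{ik}.$$

Let $p$ be row $k$ of $\Pi$. We shall prove

$$s_{kj}/h_j\succeq\gamma_j\qquad\text{for all }(k,j)\in F.\tag{3.4}$$

Then (3.1) and (3.3) give $\Psi_k(h)\succeq f(s_{ik})\succeq s_{ik}$, a contradiction.

If $(j,k)\notin F$, then $\gamma_j=\lambda\mu$ and (3.4) follows from (2.2). Let $(j,k)\in F$. The maximality of $s_{ik}$ gives $C_j\le m_j\le C_i$.

*Step 1. We have $E_j\le c(k,j,l)$ for all $l\notin\{k,j\}$.*

Certainly $E_j\le g(1,0)=1$. This suffices if $k\equiv j+1$, because all these triples are then backward. Otherwise we show that $E_j\le\delta$. If $i=j$, then $E_j=0$.

If $(i,k,j)$ is forward, then $c(i,k,l)\le c(j,k,l)$ for $l\ne j$, so $C_i-C_j\le\delta p_j$. Also $1+\theta C_j\ge1-C_j\ge p_j$. Hence $E_j\le g(C_i,C_j)\le\delta$.

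If $(i,k,j)$ is backward, then $j\not\equiv k+1$. By regularity, $(i',j,k)$ is backward for some $(i',j)\in F$. Condition (3.1) for $(i,k)$ and the unit vector at $j$ reads

$$(1+\delta+\delta\theta)(1-\alpha_{kj})+\alpha_{kj}\,g(1,1-\alpha_{jk})\ge1 .$$

Using $(i',j)$ gives the same inequality with $k$ and $j$ exchanged. Let $t=\max\{\alpha_{kj},\alpha_{jk}\}<1$ and $g^*=g(1,1-t)$. One of the two inequalities, with the monotonicity of $g$, yields

$$\delta(1+\theta)(1-t)\ge t(1-g^*)=(1+\theta)(1-t)g^*.$$

So $g^*\le\delta$. Since $m_j\ge(1-t)C_i$, we obtain

$$E_j\le\frac{tC_i}{1+\theta(1-t)C_i}\le g^*\le\delta .$$

*Step 2. Proof of (3.4).*

Step 1 says that $\gamma_j\preceq\sigma(k,j,l)\preceq1$ for $l\notin\{k,j\}$. The number $h_j$ is either $\Psi_j(h)$ or $s_{vj}$ for some $(v,j)\in F$. Accordingly $h_j=\sum_lp_{jl}u_l$, with

$$u_l=1-\alpha_{jl}+\alpha_{jl}s_{jl}/h_l\qquad\text{or}\qquad u_l=\sigma(v,j,l).$$

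In both cases $u_l\preceq1$, so $\gamma_ju_l\preceq\sigma(k,j,l)$ for $l\ne k$.

The same holds for $l=k$, where $\sigma(k,j,k)=\lambda\mu$. In the first case $\gamma_ju_k=\lambda\mu$ by (3.2), since $h_k=s_{ik}$. In the second case with $v\ne k$, we have $\gamma_ju_k\preceq\sigma(k,j,v)\sigma(v,j,k)=\lambda\mu$. With $v=k$, we have $u_k=\lambda\mu$ and $\gamma_j\preceq1$. Multiplying by $p_{jl}$ and summing gives $\gamma_jh_j\preceq s_{kj}$. ∎

**Theorem 3.1.** Let $\alpha$ be a proper weight on a regular pattern $F$, and let $\lambda>0$, $\lambda\ne1$. The following are equivalent.

(a) Relation (1.3) holds for every *L*-matrix with $\lambda_\alpha=\lambda$ and every admissible weight $\beta\ge\alpha$ on $F$.

(b) Condition (3.1) holds with $\theta=1/\lambda-1$.

If (3.1) fails at $(i,k)$, then, whether or not $F$ is regular, there is an *L*-matrix without zero entries and with $\lambda_\alpha=\lambda$ for which every sufficiently small increase of $\alpha_{ik}$ alone violates (1.3).

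**Proof.** To deduce (a) from (b), repeat the proof of the nonstrict part of Theorem 2.1 with Lemma 3.1 in place of Lemma 2.1. Since $\alpha$ is proper, only $B$ needs to be perturbed.

Now suppose $\Phi_{ik}(p,\theta)<0$. Let $\Pi$ have row $k$ equal to $p$, and $p_{jk}=1$ for all $j\ne k$. Then $s_{kj}=\lambda\mu$, and eliminating the $h_j$, $j\ne k$, from (1.5) gives $h_k=f(h_k)$. The function $f(t)/t$ is strictly decreasing, so $f(s_{ik})-s_{ik}$ has the sign of $h_k-s_{ik}$. By (3.3), $h_k\prec s_{ik}$.

By Lemma 1.2, this inequality survives a small perturbation of $\Pi$ that makes all off-diagonal entries positive. For the perturbed $\Pi$ and its solution $h$, define

$$b_{lj}=p_{lj}/(h_lw_{lj}).$$

Then (1.6) with $x=\mathbf 1$ returns $\Pi$ and $h$, so $K_\alpha\mathbf 1=\mathbf 1$. The off-diagonal entries of $K_\alpha$ are positive, so its diagonal entries are less than $1$. Thus $\alpha$ is admissible and $\lambda_\alpha=\lambda$.

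Obtain $\beta$ by a small increase of $\alpha_{ik}$. It is proper and admissible, and $K_\beta$ is irreducible. By (1.7), $K_\beta\mathbf 1\succeq\mathbf 1$, strictly in row $i$. Hence $\rho(K_\beta)\succ1$ and $\lambda_\beta\succ\lambda$, contrary to (1.3). ∎

For $\lambda_\alpha=1$ no condition is needed, by Lemma 1.1. The next result shows that the conditions for all $\lambda<1$ reduce to quadratic ones. A real matrix $H$ is *copositive* if $p^THp\ge0$ for all $p\ge0$.

**Theorem 3.2.** Let $\alpha$ be a proper weight on a regular pattern $F$. Then $\rho(T_\beta)\le\rho(T_\alpha)$ for every nonsingular *M*-matrix and every weight $\beta\ge\alpha$ on $F$ if and only if, for each $(i,k)\in F$, the matrix

$$H^{ik}=\Big[(2-r)(1-\alpha_{kj})-(1-\alpha_{kj}\alpha_{jk})\,c(i,k,l)-\alpha_{kj}\alpha_{jk}\,c(j,k,l)\Big]_{j,l\ne k}$$

is copositive.

**Proof.** For a probability vector $p$,

$$p^TH^{ik}p=\Phi_{ik}(p,0)=\sum_jp_j\big[(1+\delta)(1-\alpha_{kj})-c(i,k,j)+\alpha_{kj}\alpha_{jk}(C_i-C_j)\big].\tag{3.5}$$

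Necessity follows from Theorem 3.1 and Lemma 1.1 on letting $\theta\downarrow0$.

For sufficiency we prove (3.1) for every $\theta>0$. Theorem 3.1 then covers $0<\lambda_\alpha<1$, and $\lambda_\alpha=0$ follows by approximation with irreducible matrices, as in Corollary 2.1. Write

$$C=C_i,\quad N=\sum_jp_j(1-\alpha_{kj}),\quad X_j=p_j\alpha_{kj}m_j,\quad \nu_j=\max\{C-m_j,0\}.$$

The hypothesis $\Phi_{ik}(p,0)\ge0$ says that

$$\sum_jX_j\le(1+\delta-C)N.\tag{3.6}$$

For $\theta>0$,

$$\Phi_{ik}(p,\theta)-\Phi_{ik}(p,0)=\theta\Big[\delta N-\sum_j\frac{X_j(C-m_j)}{1+\theta m_j}\Big]\ge\theta\Big[\delta N-\sum_jX_j\nu_j\Big].$$

It remains to show that $\sum_jX_j\nu_j\le\delta N$.

Let $J$ consist of the indices after $i$ in the $k$-list, let $J'$ be the rest of that list, and put $q=\sum_{J'}p_j$. Then $1-q\le C\le1-q+\delta q$. For $j\in J'$ we have $C_j\ge1-q$, so $m_j\ge1-q$ and $\nu_j\le\delta q$. For $j\in J$ we have $C_j\ge\delta q$, so $\nu_j\le\max\{C-\delta q,0\}$. Put $z=C-\delta q-\delta$.

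If $z\le0$, every $\nu_j$ is at most $\nu=\min\{\delta,C\}$. By (3.6),

$$\sum_jX_j\nu_j\le\nu(1+\delta-\nu)N=\big[\delta-(1-\nu)(\delta-\nu)\big]N\le\delta N.$$

Let $z>0$. Then $z\le1-q$, so $q<1$. Let $p'$ equal $p/(1-q)$ on $J$ and zero elsewhere, and mark its quantities with primes. We have $C_i'=1$ and $C_j=\delta q+(1-q)C'_j$ for $j\in J$. Hence $m_j\le\delta q+m_j'$ on $J$.

Denote partial sums by subscripts $J$ and $J'$. Inequality (3.6) for $p'$ gives $\sum_Jp_j\alpha_{kj}m_j'\le\delta N_J$. Using also $m_j\ge1-q$ on $J'$, we get

$$X_J\le\delta q(1-q)+\delta N_J,\qquad X_{J'}\ge(1-q)(q-N_{J'}).$$

Thus $X_J-\delta X_{J'}\le\delta N$. Since $\nu_j\le\delta+z$ on $J$ and $\nu_j\le\delta-\delta z$ on $J'$,

$$\sum_jX_j\nu_j\le\delta\sum_jX_j+z(X_J-\delta X_{J'})\le\delta N(1+\delta-C+z)=\delta N(1-\delta q)\le\delta N.\qquad∎$$

In particular, for a proper weight on a regular pattern, (1.3) holds for all *L*-matrices and all admissible $\beta\ge\alpha$ on $F$ exactly when (3.1) holds for all $\theta>-1$. We next give three explicit consequences.

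**Corollary 3.1.** Let $\beta$ be any weight and let $F$ be its support. The function $\alpha\mapsto\rho(T_\alpha)$ is nonincreasing on $0\le\alpha\le\beta$ for every nonsingular *M*-matrix if and only if $\beta$ satisfies (2.4). Relation (1.3) holds for every *L*-matrix and every admissible pair $\alpha\le\alpha'$ in this box if and only if $\beta$ satisfies (2.4) with the bounds $r$ and $0$.

**Proof.** Sufficiency is Corollary 2.1. If a bound fails at $(i,k,j)$, then $\beta_{kj}>\tau_\lambda(i,k,j)$ for some $\lambda<1$ in the first statement, and for some $\lambda>1$ in the second. Let $\alpha$ have the single nonzero entry $\alpha_{kj}\in(\tau_\lambda,\beta_{kj})$, and let $p$ be the unit vector at $j$. Then

$$\Phi_{ik}(p,\theta)=(1+\delta/\lambda)(1-\alpha_{kj})-c(i,k,j)<0.$$

The last part of Theorem 3.1 gives a counterexample inside the box. ∎

**Corollary 3.2.** For a proper weight on the pattern of $R+S$, the comparison in Theorem 3.2 holds if and only if

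$$\alpha_{k,k+1}\le\frac1{2-r}\ \ (2\le k<n),\qquad\alpha_{k1}\le\frac1{2-r}\ \ (3\le k\le n),\qquad\alpha_{12}\big(2-r-(1-r)\alpha_{21}\big)\le1.$$

**Proof.** The last term in (3.5) vanishes unless $k=1$, $j=2$ and $i\ge3$. For the other positions $(i,k)$, (3.5) is linear in $p$ and gives the first two conditions. For $k=1$ and $i\ge3$,

$$\Phi_{i1}(p,0)=(1+\delta)(1-\alpha_{12}p_2)-C_i+\alpha_{12}\alpha_{21}p_2(C_i-C_2),$$

where $C_2=1-p_2$ and $C_i\le1-p_2+\delta p_2$. The expression decreases in $C_i$, so

$$\Phi_{i1}(p,0)\ge p_2\big[1-\alpha_{12}(1+\delta-\delta\alpha_{21})\big]+\delta(1-p_2)(1-\alpha_{12}\alpha_{21}p_2).$$

Equality holds at $p_2=1$, which gives the third condition. ∎

**Corollary 3.3.** Let $n\ge4$ and $0\le t<1$. Every $P_\beta$ with off-diagonal weights in $[t,1]$ is at least as fast as $I+tB$, on every nonsingular *M*-matrix of order $n$, if and only if

$$t\le t_n:=\frac{2\delta}{1+\delta+\sqrt{1+3\delta^2-2\delta(1+\delta)/(n-2)}}.$$

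**Proof.** Apply Theorem 3.2 to the full pattern, and put $d=n-2$. Since $c(j,k,l)+c(l,k,j)=1+\delta$ for $j\ne l$,

$$\Phi_{ik}(p,0)=(1+\delta)(1-t)-(1-t^2)C_i-\tfrac12(1+\delta)t^2\big(1-\|p\|_2^2\big).$$

Now $C_i\le1-p_i$ and $\|p\|_2^2\ge(1-2p_i)/d$. Hence

$$\Phi_{ik}(p,0)\ge\psi(t)+p_i\Big[1-t^2-\frac{(1+\delta)t^2}d\Big],\qquad\psi(t)=\delta-(1+\delta)t+\Big(\frac{1-\delta}2+\frac{1+\delta}{2d}\Big)t^2 .$$

Equality holds when $i\equiv k+1$, $p_i=0$ and $p$ is uniform on the other $d$ indices. So $\psi(t)\ge0$ is necessary. The convex quadratic $\psi$ is nonnegative at $0$ and negative at $2/3$ and $1$, and its smaller root is $t_n$. Thus $\psi(t)\ge0$ means $t\le t_n<2/3$. For such $t$ the bracket is at least $1-2t^2>0$, which proves sufficiency. ∎

## 4. Numerical results

In this section, two examples show that for every $r<1$ the preconditioner $I+R+S$ can be slower than $I+R$, and can be slower than $I+S$. Let $s,t>0$, $s+t<1$ and $u=t/(1-s)$. Both matrices below are nonsingular *M*-matrices. After each row of $PA$ is divided by its diagonal entry, all cycles pass through one vertex. By Lemma 1.1, $\lambda_\alpha$ is the value of $\lambda$ at which the cycle products, including the factors $w_{ij}$, sum to $1$.

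**Example 4.1.** Let

$$A=\begin{bmatrix}1&0&-t&-s\\0&1&0&0\\0&0&1&-1\\-1&0&0&1\end{bmatrix}.$$

For $P=I$, $I+R$ and $I+R+S$, the equations for $\lambda$ are respectively

$$\lambda\mu=s+t/\lambda,\qquad\lambda\mu=u,\qquad\lambda\mu=u(1-s+s/\mu).$$

If $r<1$ and $\lambda<1$, then $\mu<1$. So $I+R+S$ is strictly slower than $I+R$. Table 4.1 gives the spectral radii for $s=3/4$, $t=1/16$ and $\omega=1$.

**Table 4.1.**

| $r$ | $I$ | $I+R$ | $I+R+S$ |
|---|---|---|---|
| 0 | 0.905 | 0.500 | 0.609 |
| 0.5 | 0.878 | 0.422 | 0.507 |
| 1 | 0.826 | 0.250 | 0.250 |

**Example 4.2.** Let $n=5$, and let the nonzero entries of $B$ be $b_{12}=b_{23}=b_{43}=b_{51}=1$, $b_{34}=s$ and $b_{35}=t$. For $I+S$ and $I+R+S$, the equations are

$$\lambda^2\mu=u,\qquad\lambda^2\mu=u\big((1-s)\lambda+s/\mu\big).$$

Fix $r<1$ and $u\in(0,1)$. At the root of the first equation, $(1-s)\lambda+s/\mu>1$ for $s$ near $1$. Then $I+R+S$ is strictly slower than $I+S$.

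Both examples extend to larger orders by appending an identity block. By continuity, they survive a small perturbation making all off-diagonal entries negative. The perturbed matrices are irreducible and satisfy $0<a_{1i}a_{i1}<1$ for $i\ge2$, as assumed in [5].

## 5. Conclusion

For $0\le r\le1$ and $0<\omega\le1$, we determined which proper weights on a regular pattern can replace the zero weight in the AOR comparison theorem, both for *L*-matrices and for nonsingular *M*-matrices. For arbitrary patterns, we found the exact boxes of monotonicity. In particular, for $n\ge5$, the preconditioner $I+R+S$ is at least as fast as $I+R$ on all nonsingular *M*-matrices if and only if $r=1$, and the same is true with $I+S$ in place of $I+R$. For an individual weight that is not proper, or on an irregular pattern, Theorem 2.1 gives a sufficient condition, but we have not obtained an exact one.

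## References

[1] A. Berman and R. J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, Philadelphia, 1994.

[2] A. D. Gunawardena, S. K. Jain and L. Snyder, Modified iterative methods for consistent linear systems, Linear Algebra Appl. 154–156 (1991) 123–143.

[3] A. Hadjidimos, Accelerated overrelaxation method, Math. Comp. 32 (1978) 149–157.

[4] R. A. Howard and J. E. Matheson, Risk-sensitive Markov decision processes, Management Sci. 18 (1972) 356–369.

[5] J. Iqbal, M. Arif and M. Ayaz, Preconditioned iterative methods for linear systems, Life Sci. J. 10(3s) (2013) 467–470.

[6] T. Kohno, H. Kotakemori, H. Niki and M. Usui, Improving the modified Gauss–Seidel method for Z-matrices, Linear Algebra Appl. 267 (1997) 113–123.

[7] W. Li and W. Sun, Modified Gauss–Seidel type methods and Jacobi type methods for Z-matrices, Linear Algebra Appl. 317 (2000) 227–240.

[8] J. P. Milaszewicz, Improving Jacobi and Gauss–Seidel iterations, Linear Algebra Appl. 93 (1987) 161–170.

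[9] M. Morimoto, K. Harada, M. Sakakihara and H. Sawami, The Gauss–Seidel iterative method with the preconditioning matrix $(I+S+S_m)$, Japan J. Indust. Appl. Math. 21 (2004) 25–34.

[10] H. Niki, K. Harada, M. Morimoto and M. Sakakihara, The survey of preconditioners used for accelerating the rate of convergence in the Gauss–Seidel method, J. Comput. Appl. Math. 164–165 (2004) 587–600.

[11] H. Saberi Najafi and S. A. Edalatpanah, Comparison analysis for improving preconditioned SOR-type iterative method (in Russian), Sib. Zh. Vychisl. Mat. 16 (2013) 71–80.

[12] D. K. Salkuyeh, M. Hasani and F. P. A. Beik, On the preconditioned AOR iterative method for Z-matrices, arXiv:1106.5087.

[13] Y. Song, On preconditioned AOR method for solving linear systems, arXiv:2002.00690.

[14] A. C. Thompson, On certain contraction mappings in a partially ordered vector space, Proc. Amer. Math. Soc. 14 (1963) 438–443.

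[15] R. S. Varga, Matrix Iterative Analysis, 2nd ed., Springer, Berlin, 2000.

[16] L. Wang and Y. Song, Preconditioned AOR iterative methods for M-matrices, J. Comput. Appl. Math. 226 (2009) 114–124.

[17] Y. Wang, The monotonicity of convergence rate for MGS methods, Numer. Math. J. Chinese Univ. (English Ser.) 14(4) (2005).
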